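# GUARANTEED RATES OF TIKHONOV REGULARIZATION FOR INSTRUMENTAL REGRESSION WITHOUT A LINK CONDITION

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of the minimax rate a Tikhonov Regularized (TiR) estimator is sure to attain when nothing ties the conditional expectation operator to the Sobolev penalty. The regressor is scalar with a bounded density, the structural function lies in a Sobolev ball of order $s\ge1$, and the minimax Mean Integrated Squared Error (MISE) is of order $T^{-r}$ with $0<r<2s/(2s+1)$. In the Gaussian limit experiment with known operator, we find the exact worst-case exponent of the MISE for every penalty order $m>1/2$ and for the $L^2$ penalty. The best order is $m=s$, with exponent $r(2s-r)/(2s-r^2)$. For $s=1$, the regularization parameter $T^{-(2+\sqrt2)/4}$ secures the fraction $(2+\sqrt2)/4\approx0.854$ of the minimax exponent in all such designs, and no tuning rule guarantees a larger fraction. The sharp fraction is $2/3$ for a fixed bound on the Sobolev norm, and $0$ for the $L^2$ penalty. Under conditions on the first stage, the guarantee for $m=s$ extends to an estimated operator.

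**Keywords and phrases:** Tikhonov Regularization, Instrumental Variable, Ill-posed Inverse Problems, Sobolev Penalty, Minimax Rate, Link Condition.

**JEL classification:** C13, C14. **AMS classification:** 62G08, 62G20.

## 1 Introduction

Nonparametric instrumental regression is an ill-posed problem, and three ways of regularizing it are standard. Newey and Powell (NP, 2003) and Ai and Chen (AC, 2003) bound a Sobolev norm of the structural function. Hall and Horowitz (HH, 2005) and Darolles, Fan, Florens and Renault (DFFR, 2011) penalize its $L^2$ norm. Gagliardini and Scaillet (GS, 2006) penalize its Sobolev norm, which gives the Tikhonov Regularized (TiR) estimator.

The analysis of GS has an unusual feature. The eigenfunctions $\phi_j$ of the problem are orthonormal in the Sobolev space, the loss is measured in $L^2$, and no link condition aligns the operator with the penalty. The MISE then depends on the eigenvalues, the norms $\|\phi_j\|$ and a bias function as three separate inputs. GS compare the regularization methods under assumptions on these inputs. They leave open when higher derivatives in the penalty improve the rate. Later work obtains minimax rates by imposing link conditions (see Section 2.3).

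This paper puts a different question. Call the law of the regressor and the instrument a *design*. Suppose we know only that some estimator, possibly built for the design at hand, converges at rate $T^{-r}$ on a Sobolev ball of order $s$. What rate does the TiR estimator then have? Our answer covers a scalar regressor with bounded density, $s\ge1$ and $0<r<2s/(2s+1)$.

First, in the limit experiment where the MISE formula of GS is exact, we compute the guaranteed exponent for each penalty order $m>1/2$ and show that some joint density attains it. The exponent is largest at $m=s$, and vanishes outside an explicit window of orders. This answers the question of GS on higher derivatives in the worst-case sense. The key step is that a small minimax risk forces bounds on all the eigenvalues that govern the TiR variance.

Second, in the same experiment, we rank the three methods by their guarantees. For $s=1$, the Sobolev penalty retains at least $85.3\%$ of the minimax exponent, with a regularization parameter that depends on sample size only. The fixed bound retains two thirds. The $L^2$ penalty may converge only logarithmically when the structural function is a single cosine. All three fractions are sharp.

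Third, we prove that the guarantee for $m=s$ holds for a feasible two-stage estimator, provided the conditional density is bounded and the first stage approximates the operator well enough.

Section 2 gives the setting and discusses earlier work. Section 3 states the main theorems. Section 4 treats the other two methods and an example, and Section 5 the estimated operator. Section 6 concludes. Proofs are in the Appendices.

## 2 Tikhonov regularization under an arbitrary design

### 2.1 The model and the minimax benchmark

We observe $T$ i.i.d. copies of $(Y,X,Z)$, with $X\in[0,1]$ and

$$E[Y-\varphi_0(X)\mid Z]=0,\qquad V[Y\mid Z]\le1. \tag{1}$$

The operator $(A\varphi)(z)=E[\varphi(X)\mid Z=z]$ maps $L^2[0,1]$ into $L^2(F_Z)$. Both norms are written $\|\cdot\|$.

**Assumption 1:** *The variable $X$ has a density bounded by $\bar f$.*

Hence $\|A\varphi\|^2\le\bar f\|\varphi\|^2$. The instrument may have any dimension.

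Let $e_0=1$, $e_j(x)=\sqrt2\cos(\pi jx)$ for $j\ge1$, and $w_j=(1+\pi^2j^2)^{1/2}\ge j+1$. Write $\varphi[j]=\langle\varphi,e_j\rangle$. The Sobolev space $H^m$ has norm

$$\|\varphi\|_m^2=\sum_{j\ge0}w_j^{2m}\varphi[j]^2 .$$

In particular $\|\varphi\|_1^2=\|\varphi\|^2+\|\nabla\varphi\|^2$ is the penalty of GS. For $m>3/2$ this scale carries Neumann boundary conditions.

Fix $s\ge1$ and let $\Theta=\{\varphi:\|\varphi\|_s\le1\}$. The minimax risk of a design is

$$R_T=\inf_{\tilde\varphi}\ \sup E\|\tilde\varphi-\varphi_0\|^2 .$$

The supremum is over $\varphi_0\in\Theta$ and the laws with that design which satisfy (1). The estimator $\tilde\varphi$ may depend on the design.

**Assumption 2:** *For some $0<r<2s/(2s+1)$ and $C_0<\infty$, we have $R_T\le C_0T^{-r}$ for all $T\ge1$.*

The excluded value $2s/(2s+1)$ is the exponent of ordinary regression. Throughout, $r$ lies in the stated range, and we define $a>0$ and $\tau>1$ by

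$$r=\frac{2s}{2s+\tau},\qquad \tau=2a+1 .$$

The letters $c$ and $C$ denote positive constants.

### 2.2 The TiR estimator and its MISE

In the *limit experiment*, $A$ is known and we observe $\mathbb Y=A\varphi_0+T^{-1/2}\xi$, where $\xi$ is Gaussian white noise on $L^2(F_Z)$. Let $A^*$ be the adjoint of $A$ for the scalar product of $H^m$. The TiR estimator of order $m$ is

$$\hat\varphi_\lambda=\arg\min_{\varphi\in H^m}\ \|A\varphi\|^2-2\langle\mathbb Y,A\varphi\rangle+\lambda\|\varphi\|_m^2=(\lambda+A^*A)^{-1}A^*\mathbb Y .$$

Let $(\phi_j)$ be an $H^m$-orthonormal basis of eigenfunctions of $A^*A$, with eigenvalues $\nu_j$. With $\varphi_\lambda=E\hat\varphi_\lambda$, the MISE is

$$M_T(\lambda)=\frac1T\sum_j\frac{\nu_j}{(\lambda+\nu_j)^2}\|\phi_j\|^2+\|\varphi_\lambda-\varphi_0\|^2=:V_T(\lambda)+b(\lambda)^2 . \tag{2}$$

For $m=1$ and $m=0$ these are Formulas (13) and (15) of GS, with unit weighting. As in GS, $M_T^*=\inf_{\lambda>0}M_T(\lambda)$ is the MISE when $\lambda$ is tuned with knowledge of the design and of $\varphi_0$. Every bound that we prove for $R_T$ also holds, with the same proof, for the minimax risk of the limit experiment.

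### 2.3 Links with the literature

#### 2.3.1 Link conditions

A link condition compares $\|A\varphi\|$ with a norm such as $\|\varphi\|_{-a}$. Under a two-sided link, a penalty of high order does no harm (Natterer (1984)). Chen and Reiss (2011) and Chen and Christensen (2018) obtain minimax rates for instrumental regression under conditions of this kind. Florens, Johannes and Van Bellegem (2011) and Gagliardini and Scaillet (2012) study derivative penalties further. Among recent results, Baquet and Van Bever (2026) and Kang, Liu and Shi (2026) assume two-sided links, and Meunier, Li, Christensen and Gretton (2024) a one-sided link.

These optimality results concern a class of linked designs. We assume no link, and compare the estimator with the minimax risk of each single design. Some of our least favorable designs have $R_T\asymp T^{-r}$ and satisfy a one-sided link of degree $a+1/2$ but of no smaller degree. The exponent $2s/(2s+2a+2)$ that goes with this degree is strictly below our guarantee for $m=s$.

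#### 2.3.2 Results for general operators

Tikhonov regularization is optimal for an arbitrary operator under bounded deterministic noise (Melkman and Micchelli (1979)), and nearly minimax for a single linear functional (Donoho (1994)). Theorem 2 shows that this fails for the MISE, and Theorem 1 limits the failure.

Egger and Hofmann (2018) and Werner and Hofmann (2020) replace the link by a conditional stability estimate. In our notation such an estimate controls only the first of the eigenvalues in (5) below. Our bias bounds use their interpolation argument and, for $m>s$, a smooth comparison element as in Hofmann and Mathé (2018).

Pathak, Wainwright and Xiao (2024) characterize the minimax risk over an ellipsoid for general operators. They use a ridge estimator whose penalty is optimized for the problem, whereas our penalty is given. Ma, Pathak and Wainwright (2023) show that norm-constrained regression can be suboptimal under covariate shift, which is close in spirit to Proposition 5.

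## 3 The guaranteed rate of the TiR estimator

### 3.1 The exact exponent

For $m>1/2$ define $\theta$, a bias exponent $\delta$ and a variance exponent $v$ by

$$\begin{array}{llll}
m\le s:&\theta=\left(1-\dfrac{s(1-r)}m\right)_+,&2\delta=\theta\min\left\{2,\dfrac sm\right\},&v=1-\theta\,\dfrac{2m-1}{2m-r},\\[3mm]
m\ge s:&\theta=\dfrac{2m}{2m+\tau},&2\delta=\left(\theta+\dfrac sm-1\right)_+,&v=\dfrac{\tau}{2m+2a}.
\end{array} \tag{3}$$

The two lines agree at $m=s$, where $\theta=2\delta=r$. Set

$$\rho_m=\frac{2\delta}{2\delta+v},\qquad\text{so that}\qquad\rho_s=r\,\frac{2s-r}{2s-r^2}. \tag{4}$$

**Theorem 1:** *Let Assumptions 1 and 2 hold, and let $m>1/2$ be such that $\delta>0$. For all $\varphi_0\in\Theta$ and $0<\lambda\le1$,*

$$b(\lambda)^2\le C\lambda^{2\delta},\qquad V_T(\lambda)\le CT^{-1}\lambda^{-v},$$

*where $C$ depends only on $s,m,r,\bar f,C_0$. Hence $\lambda_T=T^{-1/(2\delta+v)}$ gives $\sup_\Theta M_T(\lambda_T)\le CT^{-\rho_m}$.*

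**Proof:** See Appendix 1.

The proof works with the eigenvalues of the loss relative to the penalized criterion:

$$Q_\lambda(\varphi)=\|\varphi\|_m^2+\frac{\|A\varphi\|^2}\lambda,\qquad\omega_k(\lambda)=\max_{\dim E=k}\ \min_{\varphi\in E\setminus\{0\}}\frac{\|\varphi\|^2}{Q_\lambda(\varphi)} . \tag{5}$$

The first eigenvalue controls the bias, and their sum controls the variance. For $m=s$ we show that $\omega_k(\lambda)\le16R_{\lfloor k/\lambda\rfloor}$. The minimax risks at other sample sizes thus take the place of assumptions on $\nu_j$ and $\|\phi_j\|$.

**Theorem 2:** *For every $s\ge1$, $m>1/2$ and $0<r<2s/(2s+1)$ there are a design and a function $\varphi_0\in\Theta$, both independent of $T$, such that*

$$R_T=T^{-r+o(1)},\qquad M_T^*=T^{-\rho_m+o(1)} .$$

*The design has a density on $[0,1]^2$ with uniform margins, and $A$ is compact. If $m\ge s$, then $R_T\asymp T^{-r}$. If $m=s$, then moreover*

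$$P\Big[\inf_{\lambda>0}\|\hat\varphi_\lambda-\varphi_0\|^2\ge cT^{-\rho_s}/\log^2T\Big]\to1, \tag{6}$$

*and the density can be taken continuous when $a>1$.*

**Proof:** See Appendix 2.

So $\rho_m$ is exactly the exponent that the penalty of order $m$ guarantees. For $m=s$, Property (6) shows that data driven selection of $\lambda$ does not raise it.

The least favorable design for $m=s$ has one poorly instrumented frequency in each octave. That frequency has about the same eigenvalue $\nu_j$ as a large group of much higher frequencies. Any $\lambda$ small enough to recover it admits the noise of the whole group.

### 3.2 The order of the penalty and a universal regularization parameter

**Corollary 3:** *Let $\gamma_s=\frac12\big(1+\sqrt{1-1/(2s)}\big)$.*

*(i) For $m>1/2$, we have $\rho_m>0$ if and only if $m(1-2r)<s(1-r)<m$. On this window, $\rho_m$ is strictly increasing for $m\le s$ and strictly decreasing for $m\ge s$.*

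*(ii) Let $m=s$ and $\lambda_T=T^{-\gamma_s}$. Under Assumptions 1 and 2, whatever the value of $r$, we have $\sup_\Theta M_T(\lambda_T)\le CT^{-\gamma_sr}$. At $r=1/(2\gamma_s)$ we have $\rho_s=\gamma_sr$, so the fraction $\gamma_s$ cannot be raised.*

*(iii) Let $m=s$. Under Assumption 1 alone, $\sup_\Theta M_T(\lambda)\le16R_{\lfloor1/\lambda\rfloor}+C/(T\lambda)$ for $\lambda\le1$. Hence the same $\lambda_T$ attains the minimax rate whenever $R_T\asymp(\log T)^{-c}$.*

**Proof:** See Appendix 1.

We have $\gamma_1=(2+\sqrt2)/4\approx.854$ and $\gamma_2\approx.933$. Part (i) contrasts with the theory under a two-sided link. When $r<1/2$, too many derivatives in the penalty can destroy every polynomial rate.

## 4 Comparison with other regularization methods

### 4.1 Regularization with the $L^2$ norm

**Proposition 4:** *For every $s\ge1$ and $0<r<2s/(2s+1)$ there is a design with $R_T\asymp T^{-r}$ in which the estimator of order $m=0$ has $M_T^*\ge c/\log^2T$ at $\varphi_0=w_1^{-s}e_1$, for large $T$. The operator $A$ is injective on $L^2[0,1]$. The joint density has uniform margins, and is of class $C^k$ for each integer $0\le k<a-1$.*

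**Proof:** See Appendix 3.

This is compatible with the results of HH and DFFR, whose smoothness classes are defined through the eigenfunctions of the operator.

### 4.2 Regularization by a fixed bound

In the limit experiment, the counterpart of the NP and AC estimators is the minimizer $\check\varphi$ of $\|A\varphi\|^2-2\langle\mathbb Y,A\varphi\rangle$ subject to $\|\varphi\|_s^2\le\bar B$. GS show in their Proposition 5 that a fixed bound is suboptimal, under conditions on its Kuhn-Tucker multiplier. We determine the largest possible loss.

**Proposition 5:** *Fix $\bar B\ge1$. Under Assumptions 1 and 2, $\sup_\Theta E\|\check\varphi-\varphi_0\|^2\le CT^{-2sr/(2s+1)}$. For each $r$ there are a design satisfying Assumption 1 with $R_T\asymp T^{-r}$, and a function $\varphi_0\in\Theta$, such that $\|\check\varphi-\varphi_0\|^2\ge T^{-2sr/(2s+1)-o(1)}$ with probability tending to one.*

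**Proof:** See Appendix 3.

Since $2s/(2s+1)<\gamma_s$, the penalty of order $s$ always has the better guarantee. Table 1 gives some values.

| | minimax $r$ | $m=0$ | $m=1$ | $m=2$ | $m=3$ | fixed bound |
|---|---|---|---|---|---|---|
| $s=1$ | .400 | 0 | **.348** | .125 | 0 | .267 |
| $s=2$ | .571 | 0 | .241 | **.533** | .471 | .457 |
| $s=3$ | .667 | 0 | 0 | .577 | **.640** | .571 |

Table 1: Exact guaranteed exponents of the MISE in the limit experiment, for $a=1$.

### 4.3 An example with uniform first-stage errors

A loss occurs already in a simple triangular model. Let $Z$ be uniform on $[0,1]$, and let $V$ be independent of $Z$ and uniform on $[-\ell,\ell]$, with $\ell=(\sqrt5-1)/2$. Let $X$ be $Z+V$ reflected into $[0,1]$.

**Proposition 6:** *In this design, with $s=m=1$, we have $R_T\asymp T^{-1/3}$ and $\inf_\lambda\sup_\Theta M_T(\lambda)\ge cT^{-4/13}$.*

**Proof:** See Appendix 3.

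The minimax rate is that of boxcar deconvolution, due to Johnstone and Raimondo (2004). Theorem 1 guarantees the exponent $5/17\approx.294$, and Proposition 6 excludes anything above $4/13\approx.308$.

## 5 The TiR estimator with an estimated operator

We return to Model (1) with an unknown design. The expansion in Proposition 3 of GS requires $\lambda_T$ to vanish more slowly than $T^{-1/2}$. It does not cover $T^{-\gamma_s}$, so we give a direct argument for a series first stage.

Let $\psi(z)$ be a vector of $K$ instrument functions, and $\Pi_K$ the projection on their span in $L^2(F_Z)$. Define

$$\hat G=\frac1T\sum_t\psi(Z_t)\psi(Z_t)',\qquad\hat g(\varphi)=\frac1T\sum_t\psi(Z_t)\big(Y_t-\varphi(X_t)\big),$$

$$\hat\varphi=\arg\min_{\varphi\in H^s}\ \hat g(\varphi)'\hat G^{-}\hat g(\varphi)+\lambda_T\|\varphi\|_s^2 .$$

**Assumption 3:** *(i) The conditional density of $X$ given $Z$ is bounded by $\bar f$. (ii) $E[\psi(Z)\psi(Z)']=I_K$ and $\sup_z|\psi(z)|^2\le CK$. (iii) For some $\beta>0$ and all $\varphi\in H^s$, $\|(I-\Pi_K)A\varphi\|\le CK^{-\beta}\|\varphi\|_s$.*

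**Theorem 7:** *Let Assumptions 2 and 3 hold. Take $\lambda_T=T^{-\gamma}$ and $K\asymp T^{\gamma/(2\beta)}$, where*

$$0<\gamma\le\frac{2s-r}{2s-r^2},\qquad\gamma\Big(1+\frac1{2\beta}-\frac r2\Big)<1 . \tag{7}$$

*Then $\|\hat\varphi-\varphi_0\|^2=O_p(T^{-\gamma r})$, uniformly over $\varphi_0\in\Theta$ and the laws satisfying (1).*

**Proof:** See Appendix 4.

For $s=1$ and $\beta=3$, the value $\gamma=\gamma_1$ satisfies (7) for every $r$. Suppose, for instance, that $Z$ has a density on $[0,1]$ bounded above and away from zero, and that $f(x|z)$ is bounded with three bounded derivatives in $z$. Quadratic splines then satisfy Assumption 3 with $\beta=3$. The resulting estimator attains $T^{-\gamma_1r}$ without knowledge of the operator or of $r$.

## 6 Concluding remarks

In the limit experiment, a Sobolev penalty of the right order secures a large and exactly known share of the minimax exponent, with no link or source condition. The share is smaller for a fixed bound and for every other order $m>1/2$, and it is zero for the $L^2$ penalty.

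Two limits of scope should be noted. The orders $0<m\le1/2$ are not covered. Our lower bounds concern the limit experiment, where $\lambda$ or $\bar B$ is the only regularization. A deliberately coarse first stage regularizes as well, and they do not apply to such combinations.

## Appendix 1: Upper bounds

The numbers $\omega_k(\lambda)$ are the eigenvalues of the compact form $\|\cdot\|^2$ on the Hilbert space $(H^m,Q_\lambda)$. By the min-max principle, $\omega_k(\lambda)$ is the smallest $\omega$ such that $\|\varphi\|^2\le\omega Q_\lambda(\varphi)$ on some subspace of codimension less than $k$. Since $Q_\lambda\ge\|\cdot\|_m^2$, we have $\omega_k(\lambda)\le k^{-2m}$.

The functions $\sqrt{\lambda/(\lambda+\nu_j)}\,\phi_j$ form a $Q_\lambda$-orthonormal basis. Computing the trace in this basis gives

$$V_T(\lambda)\le\frac1T\sum_j\frac{\|\phi_j\|^2}{\lambda+\nu_j}=\frac1{T\lambda}\sum_k\omega_k(\lambda). \tag{8}$$

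We write $P_N$ for the projection on the span of $\{e_j:w_j\le N\}$.

### A.1.1 From the minimax risk to the eigenvalues

**Lemma A.1:** *Let $m=s$. If $n\le k/\lambda$, then $\omega_k(\lambda)\le16R_n$.*

**Proof:** As in Chen and Reiss (2011), consider the submodel $Y=(A\varphi)(Z)+\epsilon$, where $\epsilon\sim N(0,1)$ is independent of $(X,Z)$. It satisfies (1) with $\varphi_0=\varphi$.

Let $u_1,\dots,u_k$ be the leading eigenvectors in (5). They are $Q_\lambda$-orthonormal and $L^2$-orthogonal, with $\|u_i\|^2\ge\omega_k(\lambda)$. For $\eta\in\{0,1\}^k$, the function $\varphi_\eta=k^{-1/2}\sum_i\eta_iu_i$ belongs to $\Theta$.

With $n$ observations, neighboring vertices have Kullback-Leibler divergence $n\|Au_i\|^2/(2k)\le n\lambda/(2k)\le1/2$. Their total variation distance is therefore at most $1/2$. By Assouad's lemma (Tsybakov (2009), Theorem 2.12), every estimator of $\eta$ has maximal expected Hamming error at least $k/4$. If we round the coordinates of $\tilde\varphi$ along the $u_i$, each wrong coordinate contributes at least $\omega_k(\lambda)/(4k)$ to $\|\tilde\varphi-\varphi_\eta\|^2$. The claim follows. ∎

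Under Assumption 2 there is thus a constant $C_1$ with the following property. For all $\mu>0$ and $k\ge1$, some subspace $F\subset H^s$ of codimension less than $k$ satisfies

$$\|\varphi\|^2\le C_1(\mu/k)^r\big(\|\varphi\|_s^2+\|A\varphi\|^2/\mu\big),\qquad\varphi\in F. \tag{9}$$

For $\mu>k$ this holds trivially.

**Lemma A.2:** *Under Assumptions 1 and 2, let $m>1/2$, $\theta>0$ and $\lambda\le1$. Then $\omega_1(\lambda)\le C\lambda^\theta$ and $\sum_k\omega_k(\lambda)\le C\lambda^{1-v}$.*

**Proof:** Suppose first that $m\ge s$. Take $N=(k/\lambda)^{1/(2m+\tau)}$ and $\mu=k(2C_1N^{2s})^{-1/r}$. Insert

$$\|\varphi\|_s^2\le N^{2s}\|\varphi\|^2+N^{2s-2m}\|\varphi\|_m^2$$

in (9), and absorb the term $\|\varphi\|^2/2$ on the left. On $F\cap H^m$ this gives

$$\|\varphi\|^2\le N^{-2m}\|\varphi\|_m^2+Ck^{-1}N^\tau\|A\varphi\|^2\le CN^{-2m}Q_\lambda(\varphi).$$

Hence $\omega_k(\lambda)\le C\lambda^\theta k^{-\theta}$.

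Suppose now that $m<s$. Take $N=\lambda^{-1/(2m)}$ and $\mu=N^{-2s}$. The condition $P_N\varphi\in F$ defines a subspace of $H^m$ of codimension less than $k$. If $Q_\lambda(\varphi)\le1$, then

$$\|\varphi-P_N\varphi\|^2\le\lambda,\qquad\|AP_N\varphi\|^2\le C\lambda,\qquad\|P_N\varphi\|_s^2\le\lambda/\mu .$$

On that subspace, (9) gives $\|P_N\varphi\|^2\le Ck^{-r}\lambda\mu^{r-1}=C\lambda^\theta k^{-r}$. Hence $\omega_k(\lambda)\le C\lambda^\theta k^{-r}+\lambda$.

In both cases put $t=\max\{\theta,r\}<1$ and $k_*=\lambda^{-\theta/(2m-t)}$, so that $\lambda^\theta k_*^{-t}=k_*^{-2m}$. For $m<s$, the inequality $r<2s(1-r)$ gives

$$\kappa:=\frac{2m\theta}{2m-r}<1, \tag{10}$$

and so $\lambda\le\lambda^\kappa=k_*^{-2m}$. In both cases, therefore, $\omega_k(\lambda)\le C\lambda^\theta k^{-t}$ for $k\le k_*$. Using $\omega_k(\lambda)\le k^{-2m}$ for $k>k_*$, the sum is at most $Ck_*^{1-2m}=C\lambda^{1-v}$. ∎

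### A.1.2 Proof of Theorem 1

The variance bound follows from (8) and Lemma A.2. It remains to bound the bias.

Let $m\le s$ and $d=\varphi_0-\varphi_\lambda=\lambda(\lambda+A^*A)^{-1}\varphi_0$. Put $t=\min\{1,s/m-1\}$. By the Cauchy-Schwarz and interpolation inequalities,

$$Q_\lambda(d)=\langle\varphi_0,d\rangle_m\le\|d\|_{2m-s}\le\|d\|^t\|d\|_m^{1-t}\le\omega_1^{t/2}Q_\lambda(d)^{1/2}.$$

Thus $Q_\lambda(d)\le\omega_1^t$, and $b(\lambda)^2\le\omega_1^{1+t}\le C\lambda^{2\delta}$.

Let $m>s$ and $N=\lambda^{-1/(2m)}$. The function $\varphi_\lambda$ minimizes $L(\varphi)=\|A(\varphi-\varphi_0)\|^2+\lambda\|\varphi\|_m^2$. Since $L$ is quadratic,

$$\lambda Q_\lambda(P_N\varphi_0-\varphi_\lambda)=L(P_N\varphi_0)-L(\varphi_\lambda)\le(\bar f+1)\lambda^{s/m}.$$

So $\|P_N\varphi_0-\varphi_\lambda\|^2\le C\lambda^{\theta+s/m-1}=C\lambda^{2\delta}$. The remaining term $\|\varphi_0-P_N\varphi_0\|^2\le\lambda^{s/m}$ is smaller. ∎

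### A.1.3 Proof of Corollary 3

(i) The window is the condition $\delta>0$ in (3). For $m\le s$,

$$\frac v{2\delta}=(1-r)\max\Big\{1,\frac s{2m}\Big\}\Big(\frac1\theta+\frac m{s(2m-r)}\Big),$$

which is strictly decreasing in $m$. For $m\ge s$,

$$\frac{2\delta}v=\frac1\tau\Big(2s-\tau+\frac{s\tau}m\Big)\Big(1-\frac1{2m+\tau}\Big),$$

whose logarithmic derivative is at most $-\tau/(2m^2)+1/(4m^2)<0$.

(ii) Since $\gamma_s(1-\gamma_s)=1/(8s)$,

$$2s-r-\gamma_s(2s-r^2)=\gamma_s\big(r-1/(2\gamma_s)\big)^2 .$$

For $m=s$ we have $r+v=(2s-r^2)/(2s-r)$. Hence $\gamma_s(r+v)\le1$, and the variance bound at $\lambda_T$ is at most $C\lambda_T^r$. Equality holds at $r=1/(2\gamma_s)$, which is admissible because $1/(2\gamma_s)<2/3\le2s/(2s+1)$.

(iii) Section A.1.2 gives $b(\lambda)^2\le\omega_1(\lambda)$ without using Assumption 2. Apply Lemma A.1 with $k=1$, and (8) with $\omega_k\le k^{-2s}$. ∎

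## Appendix 2: Least favorable designs

This Appendix proves Theorem 2. The upper bound on $M_T^*$ follows from Theorem 1 and the continuity of $\rho_m$ in $r$. When $\delta=0$ it follows from $M_T^*\le1$. We must construct the designs and prove the other bounds.

### A.2.1 A family of joint densities

A *band* is a set $\{p,p+2,\dots,p+2k-2\}$ with $p\ge1$. A *band map of length $k$* sends $e_{p+2l}$ to $e_{q+2l}$ for $0\le l<k$, where $p,q\ge1$, and sends the other $e_j$ to zero. Let $|u|_{\mathbb Z}$ be the distance from $u$ to the integers.

**Lemma A.3:** *There is a diagonal operator $De_j=d_je_j$, with $d_0=1$, $d_j=0$ for odd $j$, and $1\ge d_j\asymp1/\log(j+2)$ for even $j$, which has the following property. Let $B=\sum_nb_nS_n$, where $S_n$ is a band map of length $k_n$ and $\sum_n|b_n|\log^2(2k_n)<\infty$. For small $\varepsilon>0$, the operator $A=D+\varepsilon B$ is compact, and it is the conditional expectation operator of a density on $[0,1]^2$ with uniform margins.*

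**Proof:** Let $F_n(u)=\sum_{|l|<n}(1-|l|/n)\cos(2\pi lu)$ be the Fejér kernel. It is nonnegative, and at least $4n/\pi^2$ when $|u|_{\mathbb Z}\le1/(2n)$. Put

$$h=\frac6{\pi^2}\sum_{i\ge0}(i+1)^{-2}F_{2^i}.$$

Its Fourier coefficients satisfy $\hat h_0=1$ and $\hat h_l\asymp1/\log(l+2)$. The function $\bar h(x,z)=[h(x-z)+h(x+z)]/2$ is a density with uniform margins. Its operator is diagonal, with $d_{2l}=\hat h_l$ and zero at odd frequencies. This defines $D$.

The kernel of a band map is $\sum_\pm\sum_{l<k}\cos\big(\pi(px\pm qz)+2\pi l(x\pm z)\big)$. Its modulus is at most $M(x-z)+M(x+z)$, where $M(u)=\min\{k,1/(2|u|_{\mathbb Z})\}\ge1$. Keeping only the term of $h$ with $M(u)/2<2^i\le M(u)$ gives $h(u)\ge cM(u)/\log^2(2k)$.

The kernel of $B$ is therefore bounded in modulus by $C\bar h$, and it has zero margins. So the kernel of $D+\varepsilon B$ is a density for small $\varepsilon$. Compactness follows from $d_j\to0$ and $\sum|b_n|<\infty$. ∎

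*Octave $l\ge1$* is the set of the $2^{l-1}$ odd integers between $2^l$ and $2^{l+1}$. Unless we say otherwise, $Be_1=e_1$ and $Be_j=0$ for even $j$. A frequency $j$ in octave $l$ is *regular* if $Be_j=2^{-la}e_j$ and no other $Be_{j'}$ has a component on $e_j$. In each design below, the regular frequencies of octave $l\ge2$ form a band filling at least half of it. Their contribution to the sum in Lemma A.3 is finite because $a>0$.

We record four facts for later use.

(a) Take $m=s$, $k=2^{l-2}$ and $\lambda=2^{-l(2s+2a)}$. The regular frequencies of octave $l$ give $\omega_k(\lambda)\ge c2^{-2ls}$. Lemma A.1 then yields $R_T\ge cT^{-r}$.

(b) The regular frequencies $j\le c\lambda^{-1/(2m+2a)}$ have eigenvalue at least $\lambda$. Each contributes at least $cj^{2a}$ to $TV_T(\lambda)$. Hence $TV_T(\lambda)\ge c\lambda^{-\tau/(2m+2a)}$ for small $\lambda$.

(c) In Model (1), the statistic $y_j=T^{-1}\sum_tY_te_j(Z_t)$ has mean $(A\varphi_0)[j]$. Since $E[Y^2|Z]$ is bounded uniformly over $\Theta$, the variance of $\sum c_jy_j$ is at most $C\sum c_j^2/T$. The same holds for $y_j=\langle\mathbb Y,e_j\rangle$ in the limit experiment.

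(d) Each $\varphi_0$ in this Appendix has $\varphi_0[0]>0$, so $b(\lambda)\ge\varphi_0[0]\lambda/(1+\lambda)$. To get $M_T^*\ge T^{-\rho_m-o(1)}$, it then suffices to prove that, as $\lambda\to0$,

$$b(\lambda)^2\ge\lambda^{2\delta+o(1)},\qquad TV_T(\lambda)\ge\lambda^{-v+o(1)} . \tag{11}$$

### A.2.2 The case $m=s$

For $i\ge1$ let $n_i=2^i+1$ and $Be_{n_i}=2^{-i\tau/2}e_{n_i}$. All other frequencies in the octaves are regular. Then $A$ is diagonal, with entries $A_j>0$ satisfying $\sum_{j\le N}A_j^{-2}\le CN^\tau$.

By (c), the estimator $\sum_{j\le N}A_j^{-1}y_je_j$ has risk at most $C(N^{-2s}+N^\tau/T)$. Together with (a), this gives $R_T\asymp T^{-r}$.

Take $\varphi_0=c\big(e_0+\sum_ii^{-1}w_{n_i}^{-s}e_{n_i}\big)\in\Theta$. Indexing eigenvalues by frequency, we have $\nu_j=A_j^2w_j^{-2s}$ and

$$\hat\varphi_\lambda[j]=\frac{\nu_j}{\nu_j+\lambda}\,\frac{y_j}{A_j}. \tag{12}$$

Let $\lambda_T\to0$ with $T\lambda_T/\log^2T\to\infty$. Let $i$ be the first index with $\nu_{n_i}\le\lambda_T$, and write $n=n_i$. Then $\lambda_T\asymp\nu_n\asymp2^{-i(2s+\tau)}$ and $i\le C\log T$.

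The mean $Ey_n=ci^{-1}\nu_n^{1/2}$ is of larger order than $T^{-1/2}$. So $|y_n|\le\frac32Ey_n$ with probability tending to one. On this event, (12) gives $|\hat\varphi_\lambda[n]|\le\frac34\varphi_0[n]$ for all $\lambda\ge\lambda_T$, and therefore

$$\inf_{\lambda\ge\lambda_T}\|\hat\varphi_\lambda-\varphi_0\|^2\ge c\lambda_T^r/\log^2T . \tag{13}$$

Next take the last octave $l$ whose regular frequencies all have $\nu_j\ge\lambda_T$, so that $2^l\asymp\lambda_T^{-1/(2s+2a)}$. At these frequencies $\varphi_0[j]=0$, and the variables $\sqrt T\,y_j$ are i.i.d. standard normal. By (12) and the law of large numbers, with probability tending to one,

$$\inf_{\lambda\le\lambda_T}\|\hat\varphi_\lambda-\varphi_0\|^2\ge c2^{l\tau}/T\ge c\lambda_T^{-v}/T .$$

The choice $\lambda_T=T^{-1/(r+v)}$ is admissible because $r+v>1$, and it proves (6).

If $a>1$, we may instead set $A_j=\varepsilon j^{-a}$ at even $j\ge2$. The series $\sum A_je_j(x)e_j(z)$ then converges uniformly to a positive continuous density for small $\varepsilon$, and the argument is unchanged.

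### A.2.3 The case $m>s$

Let $N_i=2\lceil2^{i(1+\tau/(2m))}\rceil$. These are distinct even integers. Modify the first design of A.2.2 by setting

$$Be_{n_i}=2^{-i\tau/2}(e_{n_i}+e_{N_i}).$$

The coefficient at $N_i$ has the unbiased estimator $(y_{N_i}-y_{n_i})/d_{N_i}$, so again $R_T\asymp T^{-r}$. Fact (b) gives the variance bound in (11).

For the bias, take $\varphi_0=c\big(e_0+\sum_ii^{-1}w_{N_i}^{-s}e_{N_i}\big)$. Given a small $\lambda$, let $i$ be the first index with $2^{-i(2m+\tau)}\le\lambda$. Write $n=n_i$, $N=N_i$ and $\alpha=\varepsilon2^{-i\tau/2}$. The pair $(x,y)=(\varphi_\lambda[n],\varphi_\lambda[N])$ minimizes

$$\alpha^2x^2+\big(\alpha x+d_N(y-\varphi_0[N])\big)^2+\lambda w_n^{2m}x^2+\lambda w_N^{2m}y^2 .$$

Eliminating $y$ gives

$$x=\frac{\alpha\,t\,d_N\,\varphi_0[N]}{\alpha^2(1+t)+\lambda w_n^{2m}},\qquad t=\frac{\lambda w_N^{2m}}{d_N^2+\lambda w_N^{2m}} .$$

Here $\lambda w_N^{2m}\ge1$, so $t\ge1/2$. Also $\lambda w_n^{2m}\le C\alpha^2$. Since $\varphi_0[n]=0$,

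$$b(\lambda)^2\ge x^2\ge ci^{-4}N^{-2s}2^{i\tau}\ge ci^{-4}\lambda^{s/m+\theta-1},$$

which completes (11).

### A.2.4 The case $m<s$

**Construction.** A *chain* from octave $p$ to octave $i$ consists of one frequency $j_l$ in each octave $l=p,\dots,i$. On its span we set

$$B\varphi=i^{-5}\sum_{l=p}^i\big(\varphi[j_l]-2^m\varphi[j_{l+1}]\big)e_{j_l},\qquad\varphi[j_{i+1}]:=0 .$$

A *block* $(k,p,i)$ consists of $k$ such chains, whose frequencies in each octave form a band and appear in the same order. With $\kappa$ as in (10), we use two blocks for each $i\ge i_0$:

- a narrow block, with $k=1$ and $p=\lceil\theta i+\sqrt i\,\rceil$;
- a wide block, with $k=\lfloor2^{\kappa i}\rfloor$ and $p=\lceil\kappa i+\sqrt i\,\rceil$.

Since $\theta\le\kappa<1$, we have $p\le i$ when $i_0$ is large. Both blocks satisfy

$$k\le2^{p-\sqrt i},\qquad k^r2^{-2pm}2^{2im\theta}\le1 . \tag{14}$$

By the first inequality, the blocks need at most $2\sum_{i\ge i_0}2^{l-\sqrt i}\le2^{l-2}$ frequencies in octave $l$, for large $i_0$. We place them disjointly at the start of each octave, and the remaining frequencies are regular. Each block adds at most $Ci^{-2}$ to the sum in Lemma A.3.

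Let $j(i)$ be the first frequency of the narrow chain with index $i$. If $2m<s$, we also couple these chains to frequency $1$ by setting

$$(B\varphi)[1]=\varphi[1]-\sum_{i\ge i_0}i^{-2}\varphi[j(i)] . \tag{15}$$

Lemma A.3 still applies.

Write $\alpha=\varepsilon i^{-5}$. On any chain, telescoping gives, for $p\le l\le q\le i$,

$$\varphi[j_l]=\frac{2^{-lm}}\alpha\sum_{h=l}^q2^{hm}(A\varphi)[j_h]+2^{(q+1-l)m}\varphi[j_{q+1}] . \tag{16}$$

**The minimax risk.** For each block, let $q$ be the largest integer with $k2^{2qs}\le T$.

If $q<p$, estimate the block by zero. Then $T<2^{p(2s+1)}$, so $2^{-2ps}\le T^{-r}$. Since $\|\varphi_0\|_s\le1$, all such blocks together contribute at most $T^{-r}$.

If $q\ge p$, put $q'=\min\{q,i\}$. For $l\le q'$, estimate $\varphi_0[j_l]$ by $2^{-lm}\alpha^{-1}\sum_{h=l}^{q'}2^{hm}y_{j_h}$, and estimate later coefficients by zero. By (c), the variance of the block is at most $C\alpha^{-2}2^{2(q'-p)m}k/T$. By (16), the squared bias is zero if $q\ge i$. Otherwise it is at most $C2^{2(q-p)m}2^{-2(q+1)s}\le C2^{2(q-p)m}k/T$.

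Now $k/T\le(k/T)^r2^{-2q's(1-r)}$ and $m-s(1-r)\le m\theta$. By (14), the risk of the block is at most

$$C\alpha^{-2}T^{-r}k^r2^{-2pm}2^{2im\theta}\le Ci^{10}T^{-r}.$$

These blocks have $\sqrt i\le q\le\log_2T$, so together they contribute at most $T^{-r+o(1)}$.

Regular and even frequencies are estimated as in A.2.2, and so is frequency $1$ when $2m\ge s$. Under (15) we estimate $\varphi_0[1]$ by $y_1/\varepsilon+\sum_ii^{-2}\tilde\varphi[j(i)]$. By the Cauchy-Schwarz inequality, this multiplies the risk bound by at most a constant. With (a), we obtain $R_T=T^{-r+o(1)}$.

**The variance.** For a chain let $u=\sum_{l=p}^i2^{-lm}e_{j_l}$. Apart from the coupling (15), which does not involve wide chains,

$$Au=\alpha2^{-im}e_{j_i},\qquad\|u\|_m^2\le Ci . \tag{17}$$

Given a small $\lambda$, take the largest $i$ with $\lambda\le i^{-12}2^{-2im}$, and consider a chain of the wide block. Its span is invariant under $A^*A$. By (16) with $q=i$, we have $\|\varphi\|_m^2\le Ci\alpha^{-2}2^{2im}\|A\varphi\|^2$ on this span. The eigenvalues there are thus at least $ci^{-11}2^{-2im}\ge ci\lambda$.

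It follows that $u_\lambda=(\lambda+A^*A)^{-1}A^*Au$ satisfies $\|u-u_\lambda\|_m\le Ci^{-1/2}$. Hence $\|u-u_\lambda\|\le Ci^{-1/2}2^{-pm}$, and $\|u_\lambda\|\ge2^{-pm-1}$ for large $i$.

The quantity $TV_T(\lambda)$ is the squared Hilbert-Schmidt norm of $(\lambda+A^*A)^{-1}A^*$ as a map into $L^2$. The vectors $Au$ of the $k$ chains are orthogonal, so

$$TV_T(\lambda)\ge\sum_{\text{chains}}\frac{\|u_\lambda\|^2}{\|Au\|^2}\ge ck2^{2(i-p)m}=2^{i(2m-\kappa(2m-1))+o(i)}=\lambda^{-v+o(1)} .$$

**The bias.** In any design and for any $m\ge0$, let $d=\lambda(\lambda+A^*A)^{-1}e_j$. The scalar product associated with $Q_\lambda$ satisfies $Q_\lambda(d,g)=w_j^{2m}g[j]$ for all $g\in H^m$. In particular $Q_\lambda(d)=w_j^{2m}d[j]$, and the Cauchy-Schwarz inequality gives

$$\|d\|\ge d[j]\ge\frac{w_j^{2m}\,g[j]^2}{Q_\lambda(g)},\qquad g\in H^m\setminus\{0\}. \tag{18}$$

Let $i$ be the first index with $2^{-2im}\le\lambda$, and let $u$ belong to the narrow chain with this index. Then $2^{-2pm}=\lambda^{\theta+o(1)}$.

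If $2m\ge s$, take $\varphi_0=c\big(e_0+\sum_ii^{-1}w_{j(i)}^{-s}e_{j(i)}\big)$. The chains span orthogonal invariant subspaces, and $Q_\lambda(u)\le Ci$ by (17). Applying (18) with $j=j(i)$ and $g=u$ gives $b(\lambda)\ge ci^{-2}2^{-ps}$. So $b(\lambda)^2\ge\lambda^{\theta s/m+o(1)}$.

If $2m<s$, take $\varphi_0=c(e_0+e_1)$ and $g=e_1+i^22^{pm}u$. Then $(Ag)[1]=0$ by (15), and $Q_\lambda(g)\le Ci^52^{2pm}$ by (17). Applying (18) with $j=1$ gives $b(\lambda)^2\ge\lambda^{2\theta+o(1)}$.

In both cases (11) holds, and Theorem 2 is proved. ∎

## Appendix 3: Other regularization methods and the example

### A.3.1 Proof of Proposition 4

The sequence $c_j=(j+1)^{-a}$ is convex and tends to zero. Hence $1+2\sum_{j\ge1}c_j\cos(\pi ju)$ is the Fourier series of a nonnegative integrable function (Zygmund (1959), Chapter V, Theorem 1.5). Averaging its values at $x-z$ and $x+z$ shows that $\sum_{j\ge1}c_je_j(x)e_j(z)\ge-1$. For small $\varepsilon$,

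$$f(x,z)=1+\varepsilon\sum_{j\ge1}c_je_j(x)e_j(z)-\varepsilon\sum_{l\ge0}c_{2^l}\,e_{2^{l+1}}(x)\,e_{2^l}(z)$$

is therefore a density with uniform margins. It is of class $C^k$ for $k<a-1$, by termwise differentiation.

We have $(A\varphi)[j]=\varepsilon c_j\varphi[j]$ when $j\ge1$ is not a power of two, and

$$(A\varphi)[2^l]=\varepsilon c_{2^l}\big(\varphi[2^l]-\varphi[2^{l+1}]\big),\qquad l\ge0 .$$

So $A$ is injective on $L^2$.

Estimate $\varphi_0[2^l]$ by $\sum_{h=l}^qy_{2^h}/(\varepsilon c_{2^h})$ for $l\le q$, and by zero for $l>q$. The risk on these frequencies is at most $Cq(2^{-2qs}+2^{2qa}/T)$. This is $o(T^{-r})$ when $2^q\asymp T^{1/(2s+2a)}$. Treating the other frequencies as in A.2.2, and arguing as in (a), we get $R_T\asymp T^{-r}$.

Now let $m=0$. If $\lambda\le1/T$, an odd frequency $j\ge3$ with $\varepsilon^2c_j^2\asymp1/T$ gives $V_T(\lambda)\ge c$. If $\lambda\ge1/T$, take $g=\sum_{l=0}^ie_{2^l}$ with $i=\lceil\log_2T/(2a)\rceil$. Then $Ag=\varepsilon c_{2^i}e_{2^i}$ and $Q_\lambda(g)\le i+2$. By (18), $b(\lambda)\ge c/\log T$. ∎

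### A.3.2 Proof of Proposition 5

Take $m=s$, $\lambda=T^{-2s/(2s+1)}$ and $d=\check\varphi-\varphi_0$. Let $\zeta^2=T^{-1}\|(\lambda+A^*A)^{-1/2}A^*\xi\|_s^2$. The ordered eigenvalues satisfy $\nu_j\le\bar fj^{-2s}$, so

$$E\zeta^2=\frac1T\sum_j\frac{\nu_j}{\lambda+\nu_j}\le CT^{-1}\lambda^{-1/(2s)}=C\lambda .$$

Since $\varphi_0$ satisfies the constraint,

$$\|Ad\|^2\le2T^{-1/2}\langle\xi,Ad\rangle\le2\zeta\sqrt{\lambda Q_\lambda(d)} .$$

Adding $\lambda\|d\|_s^2\le4\bar B\lambda$ yields $\lambda Q_\lambda(d)\le4\zeta^2+8\bar B\lambda$. Hence $E\|d\|^2\le C\omega_1(\lambda)\le C\lambda^r$, which is the upper bound.

For the lower bound, use the first design of A.2.2 and its function $\varphi_0$. By the Kuhn-Tucker conditions, $\check\varphi$ has the form (12) for some random $\check\lambda\ge0$.

Let $k=T^{1/(2s+1)}$. The even $j\in[k,2k]$ have $\nu_j\asymp k^{-2s}/\log^2k$. Let $\lambda_T$ be the smallest of these eigenvalues. If $\check\lambda\le\lambda_T$, summing over these frequencies gives $\bar B\ge\sum_jy_j^2/(4\nu_j)$. The right side is of order $\log^2T$ in probability. Hence $P[\check\lambda>\lambda_T]\to1$, and (13) gives the claim. ∎

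### A.3.3 Proof of Proposition 6

The variable $X$ is uniform, and $Ae_j=A_je_j$ with $A_j=\sin(\pi j\ell)/(\pi j\ell)$ for $j\ge1$. So $|A_j|\asymp|j\ell|_{\mathbb Z}/j$.

Since $|j\ell|_{\mathbb Z}\ge c/j$, the points $j\ell$, $0\le j\le N$, are $c/N$-separated modulo one. Hence

$$\sum_{j\le N}A_j^{-2}\le CN^2\sum_{l\ge1}(N/l)^2\le CN^4,$$

and the projection estimator gives $R_T\le CT^{-1/3}$.

Fibonacci numbers $n$ satisfy $|n\ell|_{\mathbb Z}\le1/n$, so $\nu_n\le Cn^{-6}$. For $\lambda\le1$, take such an $n\asymp\lambda^{-1/6}$. The function $e_n/w_n$ shows that $\omega_1(\lambda)\ge c\lambda^{1/3}$ and $\sup_\Theta b(\lambda)^2\ge c\lambda^{1/3}$. The first inequality and Lemma A.1 give $R_T\ge cT^{-1/3}$.

One of any two consecutive $j$ has $|j\ell|_{\mathbb Z}\ge|\ell|_{\mathbb Z}/2$, and so $|A_j|\asymp1/j$. As in (b), $TV_T(\lambda)\ge c\lambda^{-3/4}$. The sum $\lambda^{1/3}+T^{-1}\lambda^{-3/4}$ is at least $T^{-4/13}$. For $\lambda>1$, the bias at $e_0$ exceeds $1/2$. ∎

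## Appendix 4: Proof of Theorem 7

Write $\lambda=\lambda_T$ and $\chi=K\lambda^{r-1}/T$. By (7), there is an $\epsilon>0$ such that

$$\lambda^{-v}\le T\lambda^r,\qquad\chi\le C\lambda^{r/2}T^{-\epsilon},\qquad K\le CT^{1-\epsilon}.$$

Define operators from $H^s$ to $\mathbb R^K$ by $A_K\varphi=E[\psi(Z)\varphi(X)]$ and $\hat A\varphi=T^{-1}\sum_t\psi(Z_t)\varphi(X_t)$. Let $S=\lambda+A_K^*A_K$, and let $J$ be the embedding of $H^s$ in $L^2$. Assumption 3 (iii) gives $S\ge c(\lambda+A^*A)$. By Lemma A.2,

$$\|JS^{-1/2}\|^2\le C\lambda^{r-1},\qquad\|JS^{-1/2}\|_{HS}^2\le C\lambda^{-v}\le CT\lambda^r . \tag{19}$$

### A.4.1 The error in the operator

We use the matrix Bernstein inequality (Tropp (2015), Theorem 6.1.1). For independent centered $n_1\times n_2$ matrices with $\|W_t\|\le L$, it states that

$$E\Big\|\sum_tW_t\Big\|\le\sqrt{2\sigma^2\log(n_1+n_2)}+\tfrac13L\log(n_1+n_2),$$

where $\sigma^2=\max\{\|\sum_tEW_tW_t'\|,\|\sum_tEW_t'W_t\|\}$. It gives $\|\hat G-I\|=o_p(1)$.

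The operator $\Delta=(\hat A-A_K)S^{-1/2}$ is the centered average of i.i.d. copies of $W:\varphi\mapsto\psi(Z)(S^{-1/2}\varphi)(X)$. By Assumption 3 and the inequality $\|\varphi\|_\infty\le C\|\varphi\|_s$,

$$\|W\|^2\le CK/\lambda,\qquad\|EW^*W\|\le CK\|JS^{-1/2}\|^2,\qquad\|EWW^*\|\le\bar f\|JS^{-1/2}\|_{HS}^2 .$$

Let $P$ project on the first $T^2$ right singular vectors of $JS^{-1/2}$. The $k$-th squared singular value is at most $k^{-2s}/\lambda$, so

$$E\|\Delta(I-P)\|_{HS}^2\le CK/(T^3\lambda)\le C/T.$$

For the finite matrix $\Delta P$, the Bernstein inequality and (19) give

$$(E\|\Delta P\|)^2\le C(\chi+\lambda^r)\log T+C\chi\,\frac{\log^2T}{T\lambda^r}\le C\lambda^{r/2}.$$

Hence $\|\Delta\|^2=O_p(\lambda^{r/2})$.

### A.4.2 Expansion of the estimator

We work on the event $\|\hat G-I\|\le1/2$, which depends only on the $Z_t$. With $U_t=Y_t-\varphi_0(X_t)$, define

$$\tilde S=\lambda+A_K^*\hat G^{-1}A_K,\qquad\eta=\hat G^{-1/2}\,\frac1T\sum_t\psi(Z_t)U_t,$$

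$$F=\hat G^{-1/2}A_K\tilde S^{-1/2},\qquad\mathcal E=\hat G^{-1/2}(\hat A-A_K)\tilde S^{-1/2}.$$

Then $\tilde S\ge S/2$, so (19) also holds for $\tilde S$. Moreover $\|F\|\le1$ and $\|\mathcal E\|\le2\|\Delta\|$. By (1), $E[U|Z]=0$ and $E[U^2|Z]\le C$, so

$$E[\eta\eta'\mid Z_1,\dots,Z_T]\le CI_K/T.$$

With $\Gamma=F^*\mathcal E+\mathcal E^*F+\mathcal E^*\mathcal E$, the first-order condition reads

$$\hat\varphi-\varphi_0=\tilde S^{-1/2}(I+\Gamma)^{-1}\big[(F+\mathcal E)^*\eta-\lambda\tilde S^{-1/2}\varphi_0\big].$$

With probability tending to one, $\|\Gamma\|\le C\|\Delta\|\le1/2$. Since $\|\lambda\tilde S^{-1/2}\varphi_0\|_s^2\le\lambda$, we then have

$$\|\hat\varphi-\varphi_0\|^2\le C\|J\tilde S^{-1/2}F^*\eta\|^2+C\lambda^{r-1}\big(\|\Delta\|^2|\eta|^2+\lambda\big).$$

The operators $\tilde S$ and $F$ depend only on the $Z_t$. So the first term has conditional mean at most $CT^{-1}\|J\tilde S^{-1/2}\|_{HS}^2\le C\lambda^r$. Since $|\eta|^2=O_p(K/T)$, the second term is $O_p(\chi\lambda^{r/2}+\lambda^r)=O_p(\lambda^r)$. None of the constants depends on $\varphi_0$ or on the conditional law of $Y$. ∎
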